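\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\CE}{\mathsf C}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[ALM with Epstein--Zin utility and an unobservable liability]
{Asset-liability management with Epstein--Zin utility under an unobservable liability and an arbitrary horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the Epstein--Zin consumption--investment problem with a terminal liability in a market with a Vasicek interest rate and a hidden Ornstein--Uhlenbeck market price of risk. The horizon $T$, the risk aversion $\gamma\ne1$ and the elasticity of intertemporal substitution $\psi\ne1$ are arbitrary, and no exponential moment is assumed. The liability may itself be unobservable, and hence unhedgeable. We identify the capital needed for solvency. Above it, the value is infinite exactly when $\gamma<1<\psi$ and $T$ is at least an explicit critical horizon. In all other cases there is a unique optimal strategy. It is given by a coupled nonlinear forward--backward stochastic differential equation (FBSDE), which we solve through a pathwise allocation problem. This extends and corrects a theorem of Kuissi-Kamdem: the rule proposed there is admissible, but it entails a strictly positive utility loss.
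\end{abstract}

\maketitle

\section{Introduction}
An insurer or a pension fund must invest and pay out while keeping enough capital for a future obligation. It observes neither the expected return of its assets nor, in many cases, all the factors that determine the obligation. We study this asset--liability management (ALM) problem for the recursive preferences of \cite{EZ,DE}, in which the relative risk aversion $\gamma$ and the elasticity of intertemporal substitution $\psi$ are separate parameters.

Without a liability, the finite-horizon problem has a large literature. Complete markets are treated in \cite{SS}, and incomplete markets with bounded coefficients in \cite{KSS}. Unbounded market prices of risk are allowed in \cite{Xing,MX,HLT,FTZ}, under Lyapunov or exponential moment conditions. The verification theorems of these four papers need a lower bound on the short rate, or on its sum with a multiple of the squared market price of risk. A Vasicek rate does not satisfy such a bound in general. An abstract existence and uniqueness theorem for $\gamma,\psi>1$ is given in \cite{MM}. Unhedgeable endowments are well understood for time-additive utility; see, e.g., \cite{KZ}.

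Gaussian risk premia also raise a question of well-posedness. Kim and Omberg \cite{KO} found that expected power utility with $\gamma<1$ can be infinite beyond a finite horizon. For a hidden drift and power utility, the problem is solved in \cite{Brendle}, and finiteness of the value is studied in \cite{CHN,GKW,Pap}.

The closest work is Kuissi-Kamdem \cite{KK}, whose market model we use. Its main result, \cite[Thm.~3.10]{KK}, states an optimal strategy and a value formula when $\gamma>1$ and either $\psi>1$ or $\gamma\psi=1$. It assumes that $\E\exp(q_{max}\int_0^T\|\eta_t\|^2\dd t)<\infty$ for a constant $q_{max}\ge32$, where $\eta$ is the filtered market price of risk. It replaces the liability by its filtered value, and requires of this value a discounted moment of order above two.

We obtain the following results.
\begin{enumerate}
\item We solve the problem for a liability $K$ that need not be observable and has only a first moment (Theorem \ref{main}). The problem is then not homothetic, and it does not reduce to one without a liability. The solvency threshold is the price of the conditional essential supremum of $K$. We know of no earlier solution of an Epstein--Zin problem with an unhedgeable terminal liability.
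\item We remove the exponential moment condition and cover all $0<\gamma\ne1$, $0<\psi\ne1$ and $T>0$. The value is infinite if and only if $\gamma<1<\psi$ and $T\ge T^*$, with $T^*$ the elementary integral \eqref{Tstar}. In particular, the Kim--Omberg explosion disappears when $\psi<1$.
\item For an observable liability we obtain the optimal strategy in feedback form. When $\gamma,\psi>1$, the value is the limit of a monotone sequence of explicit conditional expectations (Proposition \ref{iter}).
\item We show that the rule of \cite[Thm.~3.10]{KK} is never optimal among solvent strategies, so the value stated there is a strict lower bound. We also show that filtering an unobservable liability strictly understates its cost (Section \ref{loss}).
\end{enumerate}

Several tools come from earlier work. Forward--backward first-order conditions for recursive utility go back to \cite{SS,EPQ}. The allocation problem by which we solve them is related to the variational form of recursive utility \cite{DUW} and, in a special case, to optimal liquidation \cite{AJK}. In the verification step we add a small multiple of the candidate to a competitor, an idea of Herdegen, Hobson and Jerome \cite{HHJ}. The substitution linking the Riccati equations of full and partial information is due to Brendle \cite{Brendle}.

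Section \ref{model} sets up the problem, Section \ref{results} solves it, and Section \ref{loss} examines the two losses mentioned above. Two longer proofs are given in the appendices.

\section{Model and problem formulation}\label{model}
Let $(\Omega,\mathcal F,\PP)$ be a complete probability space carrying a Brownian motion $(W^1,W^2,W^3)$ and an independent Gaussian variable $R_0$ with mean $m_0$ and variance $v_0\ge0$. The letter $C$ denotes constants that may change from line to line.

\subsection{The financial market}
As in \cite{KK}, the investor trades a money market account with short rate $r$, a bond $B$ and a stock $S$, whose risk premium is driven by a factor $R$:
\begin{align*}
\dd r_t&=\kappa_r(\mu_r-r_t)\dd t+\sigma_r(\rho_{rS}\dd W^1_t+\bar\rho\,\dd W^2_t),\\
\dd B_t/B_t&=(r_t+\phi_B\sigma_B(t))\dd t+\sigma_B(t)(\rho_{rS}\dd W^1_t+\bar\rho\,\dd W^2_t),\\
\dd S_t/S_t&=(r_t+\beta\sigma_tR_t)\dd t+\sigma_t\dd W^1_t,\\
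\dd R_t&=\kappa_R(\mu_R-R_t)\dd t+\sigma_R\Big(\rho_{RS}\dd W^1_t+\rho_{Rr}\dd W^2_t+\sqrt{1-\rho_{RS}^2-\rho_{Rr}^2}\,\dd W^3_t\Big).
\end{align*}
Here $\kappa_r,\kappa_R,\sigma_r,\sigma_R>0$, $\beta\ne0$, $|\rho_{rS}|<1$, $\bar\rho:=(1-\rho_{rS}^2)^{1/2}$ and $\rho_{RS}^2+\rho_{Rr}^2\le1$. The function $\sigma_B$ is continuous on $[0,T]$ and positive on $[0,T)$, and $r_0,B_0,S_0$ are deterministic. At time $T$ the investor pays a liability $K$, which is a real $\mathcal F$-measurable random variable.

\subsection{The partial information framework}
Only $r$ and $S$ are observed. Put
\[
\bb:=\beta(1,-\rho_{rS}/\bar\rho)^\top,\qquad \bs:=\sigma_R(\rho_{RS},\rho_{Rr})^\top,\qquad
O_t:=\int_0^t\bb R_s\dd s+(W^1_t,W^2_t)^\top .
\]
Then $\dd S_t/S_t=r_t\dd t+\sigma_t\dd O^1_t$, and $r$ is driven by $\rho_{rS}O^1+\bar\rho O^2$. We assume that $\sigma$ is positive, pathwise square integrable and progressively measurable for the filtration of $O$. For a volatility that is a functional of $(r,S)$, this says that the stock equation is solved in the strong sense. The augmented filtration $\mathbb G=(\mathcal G_t)$ of $(r,S)$ is then that of $O$. From now on all processes and martingales refer to $\mathbb G$, and $\E_t:=\E[\,\cdot\,|\mathcal G_t]$.

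We call $K$ \emph{observable} if it is $\mathcal G_T$-measurable. In general it may depend on the path of $R$, or on risks outside the market.

\subsection{The Epstein--Zin utility maximisation problem}
Fix $\delta>0$, $0<\gamma\ne1$ and $0<\psi\ne1$, and set
\[
\varrho:=1-\frac1\psi,\qquad\theta:=\frac{1-\gamma}{\varrho},\qquad\vartheta:=\frac{\theta}{\gamma\psi},\qquad p:=\frac{\gamma-1}{\gamma}.
\]
We will use the identities
\begin{equation}\label{exponents}
p=\vartheta(1-\psi),\qquad p(\theta-1)=\theta-\vartheta,\qquad 1-\gamma+\gamma\vartheta=\theta .
\end{equation}
The utility of a consumption rate $c=(c_t)_{t<T}$ and a bequest $c_T$ is usually defined as the class (D) solution, with $(1-\gamma)V>0$, of
\begin{equation}\label{EZ}
V_t=\E_t\Big[e^{-\delta\theta T}\frac{c_T^{1-\gamma}}{1-\gamma}+\int_t^Tf(s,c_s,V_s)\dd s\Big],\qquad
f(t,c,v):=\delta e^{-\delta t}\frac{c^\varrho}{\varrho}((1-\gamma)v)^{1-\frac1\theta}.
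\end{equation}
We optimise over a class that is slightly larger when $\theta<0$.

\begin{defi}\label{utility}
Let $u\ge0$ be progressive with $\int_0^Tu_t\dd t<\infty$ a.s. A continuous process $Y>0$ on $[0,T]$ is a \emph{$(\theta,u)$-solution} (\emph{subsolution}, \emph{supersolution}) if $Y+\theta\int_0^\cdot u_sY_s^{1-1/\theta}\dd s$ is a local martingale (local submartingale, local supermartingale). It is \emph{regular} if $Y\exp\big((\theta\wedge0)\int_0^\cdot u_sY_s^{-1/\theta}\dd s\big)$ is of class (D).

A \emph{utility process} of $(c,c_T)$ is a process $V=Y/(1-\gamma)$, where $Y$ is a regular $(\theta,u)$-solution for $u_t=\delta e^{-\delta t}c_t^\varrho$ and $Y_T=e^{-\delta\theta T}\E_T[c_T^{1-\gamma}]$.
\end{defi}

Since $f$ has constant sign, the utility processes of class (D) are exactly the class (D) solutions of \eqref{EZ}. The next lemma, valid for any exponent $\theta\neq0$, shows that a plan has at most one utility process.

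\begin{lemm}\label{comparison}
If $Y$ is a regular $(\theta,u)$-subsolution, $Y'$ is a $(\theta,u)$-supersolution and $Y_T\le Y'_T$, then $Y\le Y'$.
\end{lemm}
\begin{proof}
A nonnegative local submartingale of class (D) that vanishes at $T$ is zero. We exhibit such a process in each case.

If $0<\theta\le1$, the map $y\mapsto\theta y^{1-1/\theta}$ is nonincreasing. By Tanaka's formula, $(Y-Y')^+\le Y$ is a local submartingale.

If $\theta<0$, we have $y^{1-1/\theta}-y'^{\,1-1/\theta}\ge y^{-1/\theta}(y-y')$ for $y>y'$. By Tanaka's formula, $(Y-Y')^+\exp(\theta\int_0^\cdot uY^{-1/\theta}\dd s)$ is a local submartingale.

If $\theta>1$, let $\phi(y,y'):=((y^{1/\theta}-y'^{\,1/\theta})^+)^\theta\le y$. This function is $C^1$ on $(0,\infty)^2$. It is convex, being the perspective of the convex function $s\mapsto((1-s^{1/\theta})^+)^\theta$. Moreover $\phi_y\ge0\ge\phi_{y'}$ and $y^{1-1/\theta}\phi_y+y'^{\,1-1/\theta}\phi_{y'}=0$. It\^o's formula, applied after localisation to mollifications of $\phi$, shows that $\phi(Y,Y')-\int\phi_y\dd Y-\int\phi_{y'}\dd Y'$ is nondecreasing. Hence $\phi(Y,Y')$ is a local submartingale.
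\end{proof}

For an initial capital $x$, the problem is
\begin{equation}\label{problem}
\mathcal V(x):=\sup_{(c,\pi,c_T)\in\mathcal A(x)}V_0 ,
\end{equation}
where $\mathcal A(x)$ is the set of solvent strategies of Definition \ref{admissible} below.

\section{Main results}\label{results}
\subsection{Reduction to the observable filtration}
Let $m_t:=\E_t[R_t]$ and $v_t:=\E_t[(R_t-m_t)^2]$. By the Kalman--Bucy theorem \cite[Thm.~10.3]{LS}, the innovation $I:=O-\int_0^\cdot\bb m_s\dd s$ is a Brownian motion, $v$ is deterministic, and
\begin{equation}\label{filter}
\dd m_t=\kappa_R(\mu_R-m_t)\dd t+\Gamma_t^\top\dd I_t,\qquad
\dot v_t=\sigma_R^2-2\kappa_Rv_t-\|\Gamma_t\|^2,\qquad\Gamma_t:=\bs+v_t\bb .
\end{equation}
Thus $m$ and $O$ are functionals of $I$, and $\mathbb G$ is the Brownian filtration of $I$. Define
\[
\eta_t:=\bb m_t+(0,\phi_B/\bar\rho)^\top,\qquad H:=\mathcal E\Big(-\int\eta^\top\dd I\Big),\qquad\xi_t:=e^{-\int_0^tr_s\dd s}H_t .
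\]
The amounts $(\pi^S,\pi^B)$ held in the stock and the bond correspond one-to-one to the exposure $\pi:=(\pi^S\sigma+\pi^B\sigma_B\rho_{rS},\ \pi^B\sigma_B\bar\rho)^\top$. Wealth evolves as
\begin{equation}\label{wealth}
\dd X_t=(r_tX_t+\pi_t^\top\eta_t-c_t)\dd t+\pi_t^\top\dd I_t,\qquad X_0=x .
\end{equation}

\begin{defi}\label{admissible}
A triple $(c,\pi,c_T)$ belongs to $\mathcal A(x)$ if
\begin{itemize}
\item[$(i)$] $c\ge0$ and $\pi$ are progressive, $\int_0^T(c_t+\|\pi_t\|^2)\dd t<\infty$, and $\xi X$ is bounded below by a martingale;
\item[$(ii)$] $c_T$ is $\mathcal F$-measurable and $0\le c_T\le X_T-K$;
\item[$(iii)$] $(c,c_T)$ has a utility process.
\end{itemize}
\end{defi}

Condition $(ii)$ allows free disposal, which the optimal strategy will not use. Since $\dd(\xi X)+\xi c\,\dd t=\xi(\pi-X\eta)^\top\dd I$, condition $(i)$ makes $\xi X+\int_0^\cdot\xi c\,\dd t$ a supermartingale. Therefore
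\begin{equation}\label{budget}
\E\Big[\int_0^T\xi_tc_t\dd t+\xi_TX_T\Big]\le x .
\end{equation}
Conversely, take a progressive $c\ge0$ and a $\mathcal G_T$-measurable $X_T$ with $\E[\int_0^T\xi c\,\dd t+\xi_T|X_T|]<\infty$, and write $\int_0^T\xi c\,\dd t+\xi_TX_T=x+\int_0^TZ^\top\dd I$ by martingale representation. Then
\begin{equation}\label{replicate}
X_t:=\xi_t^{-1}\E_t\Big[\int_t^T\xi_sc_s\dd s+\xi_TX_T\Big],\qquad\pi_t:=X_t\eta_t+Z_t/\xi_t
\end{equation}
satisfy \eqref{wealth} and $(i)$. We say that $\pi$ \emph{finances} $(c,X_T)$.

For $\gamma<1$, define the \emph{critical horizon}
\begin{equation}\label{Tstar}
T^*:=\int_0^{1/v_0}\frac{\dd z}{\chi(z)},\qquad
\chi(z):=\sigma_R^2z^2-2\kappa_Rz+\frac{1-\gamma}{\gamma}\|\bb+z\bs\|^2,
\end{equation}
where $1/0:=\infty$. If $\chi$ has a real zero in $[0,1/v_0]$, set $T^*:=\infty$ instead. For $\gamma>1$, also set $T^*:=\infty$.

\begin{prop}\label{moments}\leavevmode
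\begin{itemize}
\item[$(i)$] If $T<T^*$, then $\sup_{t\le T}\xi_t^p\in L^{1+\eps}$ for some $\eps>0$.
\item[$(ii)$] If $T\ge T^*$, then $\E[\xi_T^p]=\infty$.
\item[$(iii)$] Let $\Upsilon_t:=1+|r_t|$ if $\gamma>1$, and $\Upsilon_t:=1+r_t^2+m_t^2$ if $\gamma<1$. There is $\tau_0\in(0,T]$, with $\tau_0=T$ if $\gamma>1$, such that
\[
\E_t[(\xi_s/\xi_t)^p]\le e^{C(s-t)\Upsilon_t}\qquad\text{for }t\le s\le(t+\tau_0)\wedge T .
\]
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\subsection{Solution to the optimisation problem}
Let $\nu$ be a regular conditional law of $K$ given $\mathcal G_T$, and let $\overline K$ be the upper end of its support. A $\mathcal G_T$-measurable $X_T$ satisfies $X_T\ge K$ a.s.\ if and only if $X_T\ge\overline K$ a.s.

\begin{assum}\label{ass}
$\E[\xi_T(|K|+|\overline K|)]<\infty$.
\end{assum}

This is our only hypothesis on the liability, and it is in force from now on. By \eqref{budget}, no solvent strategy exists unless $\E[\xi_T\overline K{}^+]<\infty$, so the only real restriction is $\E[\xi_TK^-]<\infty$. We write
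\[
\widehat K:=\E_T[K],\qquad\Delta:=\overline K-\widehat K,\qquad\widehat x:=\E[\xi_TK],\qquad\overline x:=\E[\xi_T\overline K].
\]

We first analyse the terminal date. For $z>\overline K$, the certainty equivalent of terminal wealth $z$ and its marginal utility are
\[
\CE(z):=\Big(\int(z-y)^{1-\gamma}\nu(\dd y)\Big)^{\frac1{1-\gamma}},\qquad J(z):=\int(z-y)^{-\gamma}\nu(\dd y).
\]
Both are extended to $z=\overline K$ by monotone limits. For $\lambda>0$ put
\[
\mathcal X(\lambda):=\inf\{z>\overline K:J(z)\le\lambda\},\qquad b(\lambda):=\CE(\mathcal X(\lambda)),\qquad\ell(\lambda):=b(\lambda)^{-\gamma}/\lambda .
\]
These are jointly measurable in $(\omega,\lambda)$. If $K$ is observable, then $b(\lambda)=\lambda^{-1/\gamma}$ and $\ell=1$.

\begin{lemm}\label{terminal}
Almost surely, $b$ is nonincreasing, $\lambda\mapsto\lambda b(\lambda)^\gamma$ is nondecreasing, and
\begin{gather}
\lambda^{-1/\gamma}\le b(\lambda)\le\lambda^{-1/\gamma}+\Delta,\label{bbounds}\\
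\ell(\lambda)\CE(z)\le\ell(\lambda)b(\lambda)+z-\mathcal X(\lambda)\qquad\text{for all }z\ge\overline K .\label{tangent}
\end{gather}
\end{lemm}
\begin{proof}
The power mean inequality gives
\begin{equation}\label{means}
z-\overline K\le J(z)^{-1/\gamma}\le\CE(z)\le z-\widehat K .
\end{equation}
Hence $\mathcal X(\lambda)\le\overline K+\lambda^{-1/\gamma}$. Together with $J(\mathcal X(\lambda))\le\lambda$, this proves \eqref{bbounds}. On $(\overline K,\infty)$ we have $\CE'=J\CE^\gamma$ and, by the Cauchy--Schwarz inequality,
\[
\CE''=\gamma\CE^{2\gamma-1}\Big(J^2-\int(z-y)^{1-\gamma}\nu(\dd y)\int(z-y)^{-1-\gamma}\nu(\dd y)\Big)\le0 .
\]
The function $\mathcal X$ is continuous and nonincreasing. If $\lambda<J(\overline K)$, then $\lambda b(\lambda)^\gamma=\CE'(\mathcal X(\lambda))$. If $\lambda\ge J(\overline K)$, then $\mathcal X(\lambda)=\overline K$, $b$ is constant, and $\lambda b(\lambda)^\gamma\ge\CE'(\overline K+)$. The monotonicity claims and \eqref{tangent} now follow from the concavity of $\CE$.
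\end{proof}

For a parameter $w>0$, which will be fixed by the budget, define
\begin{equation}\label{data}
\begin{gathered}
\alpha_t:=\delta^\psi e^{-\delta\psi t}\xi_t^{1-\psi},\qquad\lambda_w(z):=w^{-\gamma}e^{\delta\theta T}\xi_Tz^{\theta-1},\\
g_w(z):=w^{\gamma-1}e^{-\delta\theta T}z^{-\theta}\,b(\lambda_w(z))^{1-\gamma}.
\end{gathered}
\end{equation}
The optimal strategy will be read off from the coupled FBSDE
\begin{equation}\label{FBSDE}
\begin{cases}
\dd F_t=-\alpha_tM_t^{-1/\vartheta}\dd t,&F_0=1,\\
\dd M_t=M_t\zeta_t^\top\dd I_t,&M_T=g_w(F_T).
\end{cases}
\end{equation}
The decisive condition on the parameters is
\begin{equation}\label{WP}
T<T^*\quad\text{or}\quad\psi<1 .
\end{equation}
It always holds if $\gamma>1$. It fails exactly when $\gamma<1<\psi$ and $T\ge T^*$.

\begin{prop}\label{existence}
Assume \eqref{WP}. For each $w>0$, the system \eqref{FBSDE} has a solution $(F,M,\zeta)$ such that $F$ and $M$ are continuous and strictly positive on $[0,T]$, and the following hold.
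\begin{itemize}
\item[$(i)$] $M_tF_t=\E_t\big[\int_t^T\alpha_sM_s^{1-1/\vartheta}\dd s+M_TF_T\big]$.
\item[$(ii)$] If $\theta>0$, then $MF^a$ is of class (D) for every $a>0$.
\item[$(iii)$] If $\theta<0$, then $M$ is a martingale. If moreover $T<T^*$, then $MF^\theta$ is of class (D).
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{appB}, where $-\dot F$ is constructed as the unique maximiser of \eqref{allocation}.
\end{proof}

We always use the solution so constructed, and put
\begin{equation}\label{candidate}
c^w_t:=w\,\xi_t^{-1}\alpha_tM_t^{1-1/\vartheta},\qquad X^w_T:=\mathcal X(\lambda_w(F_T)),\qquad
x(w):=\E\Big[\int_0^T\xi_tc^w_t\dd t+\xi_TX^w_T\Big].
\end{equation}

\begin{thm}\label{main}
Let $0<\gamma\ne1$, $0<\psi\ne1$ and $T>0$, and let Assumption \ref{ass} hold. If $x<\overline x$, then $\mathcal A(x)$ is empty. For $x>\overline x$ the following hold.
\begin{itemize}
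\item[$(i)$] $\mathcal V(x)=+\infty$ if and only if $\gamma<1<\psi$ and $T\ge T^*$.
\item[$(ii)$] In all other cases there is $w>0$ with $x(w)=x$, and problem \eqref{problem} has a unique optimal strategy. It is given by $c^*=c^w$, $c_T^*=X^w_T-K$ and the portfolio $\pi^*$ that finances $(c^w,X_T^w)$. Its utility process and the value are
\[
V^*_t=\frac{w^{1-\gamma}}{1-\gamma}M_tF_t^\theta,\qquad\mathcal V(x)=\frac{w^{1-\gamma}}{1-\gamma}M_0 .
\]
If $T<T^*$, in particular if $\gamma>1$, then $V^*$ is of class (D) and solves \eqref{EZ}.
\item[$(iii)$] Under \eqref{WP} there is a unique regular $(\vartheta,\alpha)$-solution $U^\circ$ with terminal value $e^{-\delta\theta T/\gamma}\xi_T^p$. Write
\begin{equation}\label{dual}
\dd U^\circ_t=-\vartheta\alpha_t(U^\circ_t)^{1-1/\vartheta}\dd t+U_t^\circ(\zeta_t^\circ)^\top\dd I_t .
\end{equation}
Suppose that $K$ is observable. Let $L_t:=\xi_t^{-1}\E_t[\xi_TK]$, and let $\pi^K$ finance $(0,K)$. Then
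\begin{gather*}
c_t^*=\alpha_t(U_t^\circ)^{-1/\vartheta}(X_t^*-L_t),\qquad\pi_t^*=\pi_t^K+(X_t^*-L_t)(\eta_t+\zeta_t^\circ),\\
\mathcal V(x)=\frac{(x-\E[\xi_TK])^{1-\gamma}}{1-\gamma}(U_0^\circ)^\gamma .
\end{gather*}
\end{itemize}
\end{thm}

\begin{proof}
Every admissible strategy has $X_T\ge\overline K$, so \eqref{budget} gives $x\ge\overline x$.

\emph{Step 1: infinite value.} Let $\gamma<1<\psi$, $T\ge T^*$ and $x>\overline x$. Put $\Xi_j:=\xi_T^{-1/\gamma}\wedge j$. Take $c=0$, $c_T=(x-\overline x)\Xi_j/\E[\xi_T\Xi_j]$ and $X_T=\overline K+c_T$. This plan is financed from $x$, and its utility process is a bounded martingale. Since $\xi_T\Xi_j\le\Xi_j^{1-\gamma}$,
\[
\E[c_T^{1-\gamma}]\ge(x-\overline x)^{1-\gamma}\,\E[\Xi_j^{1-\gamma}]^\gamma .
\]
The right side tends to infinity by Proposition \ref{moments}$(ii)$. In the rest of the proof we assume \eqref{WP}.

\emph{Step 2: the candidate is admissible.} Fix $w>0$. Let $b$ and $\ell$ stand for their values at $\lambda_w(F_T)$, and put
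\[
N:=MF,\qquad U:=MF^\vartheta,\qquad k:=\alpha U^{-1/\vartheta}=-\dot F/F,\qquad Y^w:=w^{1-\gamma}MF^\theta .
\]
By \eqref{exponents}, $Y^w=(wN)^{1-\gamma}U^\gamma$. The processes $N$, $U$ and $Y^w$ have relative volatility $\zeta$ and relative drifts $-k$, $-\vartheta k$ and $-\theta k$. From \eqref{data}, \eqref{FBSDE} and \eqref{candidate},
\begin{equation}\label{id1}
\xi c^w=wkN,\qquad\xi_T\ell b=wN_T,\qquad Y^w_T=e^{-\delta\theta T}b^{1-\gamma}.
\end{equation}
Proposition \ref{existence}$(i)$ therefore reads
\begin{equation}\label{id2}
wN_t=\E_t\Big[\int_t^T\xi_sc^w_s\dd s+\xi_T\ell b\Big].
\end{equation}
Taking $z=\overline K$ in \eqref{tangent} gives $0\le X_T^w-\overline K\le\ell b$. Hence $(c^w,X_T^w)$ can be financed from $x(w)$, and
\begin{equation}\label{xw}
\overline x\le x(w)\le\overline x+wM_0 .
\end{equation}
Since $k_t^{1-\varrho}=\delta e^{-\delta t}\xi_t^{-\varrho}U_t^{-\gamma/\theta}$, for all $c\ge0$ and $z>0$ we have
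\begin{equation}\label{id3}
\delta e^{-\delta t}c^\varrho\,(z^{1-\gamma}U_t^\gamma)^{-1/\theta}=(\xi_tc/z)^\varrho\,k_t^{1-\varrho}.
\end{equation}
With $c=c_t^w$ and $z=wN_t$ the right side is $k_t$. So $Y^w$ is a $(\theta,u)$-solution for $u_t=\delta e^{-\delta t}(c_t^w)^\varrho$, and by \eqref{id1} its terminal value corresponds to the bequest $X_T^w-K$. By Proposition \ref{existence}$(ii)$--$(iii)$ it is regular, and it is of class (D) if $T<T^*$. Thus the candidate lies in $\mathcal A(x(w))$.

\emph{Step 3: an upper bound for all strategies.} Let $x$ be arbitrary, and let $(c,\pi,c_T)\in\mathcal A(x)$ have utility process $V=Y/(1-\gamma)$. Put $\bar c:=\E_T[c_T^{1-\gamma}]^{1/(1-\gamma)}$, so that $0<\bar c\le\CE(X_T)$. For $\eps\ge0$ define
\[
N^\eps_t:=\E_t\Big[\int_t^T\xi_sc_s\dd s+\xi_T\ell\bar c\Big]+\eps wN_t,\qquad
Y^\eps:=(N^\eps)^{1-\gamma}U^\gamma,\qquad V^\eps:=\frac{Y^\eps}{1-\gamma}.
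\]
By \eqref{tangent}, \eqref{budget} and \eqref{id2},
\begin{equation}\label{N0}
N_0^0\le x-\E[\xi_TX_T^w]+\E[\xi_T\ell b]=x-x(w)+wM_0 .
\end{equation}
Thus $N^\eps$ is finite, continuous and strictly positive. Write $\dd N^\eps=-\xi(c+\eps c^w)\dd t+N^\eps(\zeta^\eps)^\top\dd I$. Note that $\gamma\vartheta/(1-\gamma)=(1-\varrho)/\varrho$. By It\^o's formula and \eqref{id3}, the drift of $V^\eps+\int_0^\cdot f(s,c_s,V^\eps_s)\dd s$ is
\begin{equation}\label{drift}
-Y^\eps\Big(\Phi\Big(\frac{\xi c}{N^\eps},k\Big)+\frac{\eps\xi c^w}{N^\eps}+\frac\gamma2\|\zeta^\eps-\zeta\|^2\Big),\qquad
\Phi(z,k):=z+\frac{1-\varrho}{\varrho}k-\frac{z^\varrho k^{1-\varrho}}{\varrho}.
\end{equation}
Since $z^\varrho/\varrho$ is strictly concave, $\Phi\ge0$, with equality only at $z=k$. Hence $Y^\eps$ is a supersolution for the plan $c$ if $\gamma<1$, and a subsolution if $\gamma>1$. By \eqref{id1}, its terminal value is $e^{-\delta\theta T}(\bar c+\eps b)^{1-\gamma}$.

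Let $\eps>0$. If $\gamma<1$, Lemma \ref{comparison} gives $Y\le Y^\eps$. If $\gamma>1$, then $Y^\eps\le\eps^{1-\gamma}Y^w$ is of class (D), and the lemma gives $Y^\eps\le Y$. In both cases, letting $\eps\downarrow0$ yields $V\le V^0$. Set
\[
P_w:=(Y_0^w)^{\frac1{1-\gamma}}=wM_0^{\frac1{1-\gamma}},\qquad d_w:=M_0^{\frac\gamma{1-\gamma}}=(P_w/w)^\gamma .
\]
At time zero we obtain, using \eqref{N0},
\begin{equation}\label{support}
Y_0^{\frac1{1-\gamma}}\le d_wN_0^0\le P_w+d_w(x-x(w)).
\end{equation}
So the value is never $+\infty$, which completes $(i)$. Also, the candidate is optimal for $x=x(w)$.

\emph{Step 4: uniqueness.} Suppose that the strategy of Step 3 is optimal for $x=x(w)$. Then \eqref{support} holds with equality, so $N_0^0=wN_0$, and $D:=V^0-V\ge0$ starts at zero. The paths of $Y$ and $Y^0$ stay in compact subsets of $(0,\infty)$. Hence $f(t,c_t,V_t^0)-f(t,c_t,V_t)=a_tD_t$ with $\int_0^T|a_t|\dd t<\infty$ a.s. By \eqref{drift}, $e^{\int_0^\cdot a_s\dd s}D$ is a nonnegative local supermartingale starting at zero. It therefore vanishes, and so does \eqref{drift} for $\eps=0$.

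This gives $\xi c=kN^0$ and $\zeta^0=\zeta$ almost everywhere. Thus $N^0$ and $wN$ solve the same linear equation and coincide. Consequently $c=c^w$ and $\bar c=b$. Now \eqref{tangent} gives $X_T\ge X_T^w$, and \eqref{budget} forces $X_T=X_T^w$. Then $\bar c=\CE(X_T)$, so $c_T=X_T-K$. Finally, $\xi X+\int_0^\cdot\xi c\,\dd t$ is a supermartingale with constant mean, so $X$ and $\pi$ are given by \eqref{replicate}.

\emph{Step 5: observable liabilities.} If $K$ is observable, \eqref{exponents} gives $g_w(z)=e^{-\delta\theta T/\gamma}\xi_T^pz^{-\vartheta}$. Hence $(F,M)$ depends on neither $w$ nor $K$. The process $U=MF^\vartheta$ solves \eqref{dual} and is regular by Proposition \ref{existence}. By Lemma \ref{comparison} it is the only regular solution $U^\circ$. Since $\ell=1$ and $X_T^w=K+b$, identity \eqref{id2} gives
\[
\xi(X^w-L)=wN,\qquad x(w)=\overline x+wU_0^\circ .
\]
Every $x>\overline x$ is therefore of the form $x(w)$. The formulas in $(iii)$ follow from \eqref{id1} and \eqref{replicate}.

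\emph{Step 6: choice of $w$ in general.} Let $d_\circ:=(U_0^\circ)^{\gamma/(1-\gamma)}$, and let $\mathcal P(x)$ be the supremum of $Y_0^{1/(1-\gamma)}$ over $\mathcal A(x)$. A strategy that is admissible for the liability $\overline K$ is admissible for $K$. By \eqref{means}, a strategy that is admissible for $K$ becomes admissible for $\widehat K$, with the same utility, when $c_T$ is replaced by $\bar c$. Step 5 and \eqref{support} thus give
\begin{equation}\label{sandwich}
d_\circ(x-\overline x)\le\mathcal P(x)\le d_\circ(x-\widehat x)
\end{equation}
whenever $\mathcal A(x)\ne\emptyset$, which is the case for all $x>\overline x$. Letting $x\to\infty$ in \eqref{support} and \eqref{sandwich} shows that $d_w\ge d_\circ$.

Apply \eqref{support} to the candidates for two parameters $w$ and $w'$:
\[
d_{w'}\big(x(w')-x(w)\big)\le P_{w'}-P_w\le d_w\big(x(w')-x(w)\big).
\]
If $x(w)=x(w')$, then $P_w=P_{w'}$. If $x(w)<x(w')$, then $P_w<P_{w'}$ and $d_{w'}\le d_w$, that is, $1<P_{w'}/P_w\le w'/w$. It follows that for $w<w'$,
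\[
1\le P_{w'}/P_w\le w'/w,\qquad0\le x(w')-x(w)\le(P_{w'}-P_w)/d_\circ .
\]
So $w\mapsto x(w)$ is continuous.

For $w\le1$ we have $wP_1\le P_w\le P_1$. Hence $wM_0=w^\gamma P_w^{1-\gamma}\le P_1^{1-\gamma}\max(w,w^\gamma)$, and \eqref{xw} gives $x(w)\to\overline x$ as $w\downarrow0$. On the other hand, $wd_\circ^{1/\gamma}\le P_w\le d_\circ(x(w)-\widehat x)$, so $x(w)\to\infty$ as $w\to\infty$. Thus every $x>\overline x$ equals $x(w)$ for some $w$, and Steps 2--4 prove $(ii)$.
\end{proof}

\begin{remark}
If $T<T^*$, the optimiser has a class (D) utility process, so the theorem also holds with the usual definition \eqref{EZ}. The same is true of the infinite value in Step 1. Definition \ref{utility} is needed only for $\gamma,\psi<1$ and $T\ge T^*$. In that case the value under the usual definition is finite a fortiori, but we do not claim that it is attained.
\end{remark}

Up to normalisation, \eqref{dual} is the stochastic differential dual of \cite{MX}. For $\gamma\psi=1$ it is linear, and
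\[
U_0^\circ=\E\Big[\int_0^T\delta^{1/\gamma}e^{-\delta t/\gamma}\xi_t^p\dd t+e^{-\delta T/\gamma}\xi_T^p\Big].
\]
We have no closed form in general. For $\gamma,\psi>1$, Newton's method (policy iteration) computes $U^\circ$ from conditional expectations alone. A different iteration, for bounded coefficients, is given in \cite{KSS}.

\begin{prop}\label{iter}
Let $\gamma,\psi>1$ and $n:=-\vartheta>0$. Put $U^1_t:=\E_t[U_T^\circ]$, $k^j:=\alpha(U^j)^{1/n}$ and
\[
U_t^{j+1}:=\E_t\Big[e^{-(1+n)\int_t^Tk^j_u\dd u}\,U_T^\circ+\int_t^Te^{-(1+n)\int_t^sk^j_u\dd u}\,k_s^jU_s^j\,\dd s\Big].
\]
Then $U_t^j\downarrow U_t^\circ$ a.s.\ for every $t\in[0,T]$.
\end{prop}
\begin{proof}
By Proposition \ref{moments}$(iii)$, $U_t^1\le C\xi_t^pe^{C|r_t|}$ and $k_t^1\le Ce^{C|r_t|}$. Hence $\E\int_0^Tk^1U^1\dd t<\infty$ by Proposition \ref{moments}$(i)$.

Suppose that $U^j\le U^1$ is a $(\vartheta,\alpha)$-supersolution, as is the case for $j=1$. With $E^j:=\exp(-(1+n)\int_0^\cdot k^j\dd t)$, the process $E^jU^j+\int_0^\cdot E^jk^jU^j\dd t$ is a nonnegative local supermartingale. Hence $U^{j+1}\le U^j$. The drift of $U^{j+1}$ is $(1+n)k^jU^{j+1}-k^jU^j$, which is at most $n\alpha(U^{j+1})^{1+1/n}$ by convexity. So $U^{j+1}$ is a supersolution, and $U^{j+1}\ge U^\circ$ by Lemma \ref{comparison}.

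The drifts are bounded by $(2+n)k^1U^1$. By dominated convergence, the limit satisfies $U^\infty_t=\E_t[U_T^\circ-n\int_t^T\alpha(U^\infty)^{1+1/n}\dd s]$. Its continuous version is a class (D) solution, and hence equals $U^\circ$.
\end{proof}

\section{Utility loss}\label{loss}
We now compare the optimum with two simplifications. The first is the rule of \cite[Thm.~3.10]{KK} for an observable liability. It consumes at the rate $\delta^\psi\widetilde x\varphi_t$ and leaves the bequest $\widetilde x\varphi_T$, where
\begin{align*}
\varphi_t&:=\exp\Big(\int_0^t\Big(\frac{\delta-\delta^\psi}{\varrho}+\frac{\gamma-1}{2\gamma^2}\|\eta_s\|^2\Big)\dd s+\frac1\gamma\int_0^t\eta_s^\top\dd I_s\Big),\\
\widetilde x&:=\frac{x-\E[\xi_TK]}{\E\big[\int_0^T\delta^\psi\xi_t\varphi_t\dd t+\xi_T\varphi_T\big]}.
\end{align*}
The denominator is written in the form obtained in \cite[App.~B]{KK}. The value stated there is $\widetilde x^{1-\gamma}/(1-\gamma)$.

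\begin{prop}\label{suboptimal}
Let $\gamma>1$, let $K$ be observable and let $x>\overline x$. The rule above is admissible and has utility $\widetilde x^{1-\gamma}/(1-\gamma)$. For all market parameters and every $T>0$,
\[
\frac{\widetilde x^{1-\gamma}}{1-\gamma}<\mathcal V(x).
\]
\end{prop}
\begin{proof}
The process $\widetilde H:=\mathcal E(-p\int\eta^\top\dd I)$ is a martingale, and $r$ is Gaussian under $\widetilde H_T\cdot\PP$; see Appendix \ref{appA}. Direct computation gives
\begin{equation}\label{phi}
e^{-\delta\theta t}\varphi_t^{1-\gamma}=e^{-\theta\delta^\psi t}\widetilde H_t,\qquad
\xi_t\varphi_t=\widetilde H_t\exp\int_0^t\Big(\frac{\delta-\delta^\psi}{\varrho}-r_s-\frac{\|\eta_s\|^2}{2\gamma}\Big)\dd s .
\end{equation}
By the second identity, $\widetilde x\in(0,\infty)$ and the rule is financed from $x$. Let $Y_t:=e^{-\delta\theta t}(\widetilde x\varphi_t)^{1-\gamma}$ and $u_t:=\delta e^{-\delta t}(\delta^\psi\widetilde x\varphi_t)^\varrho$. Then $uY^{-1/\theta}=\delta^\psi$. By the first identity, $Y$ is a $(\theta,u)$-solution of class (D). This proves the first claim.

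Suppose that the rule is optimal. By uniqueness it is the candidate of Theorem \ref{main}, and $Y=Y^w$. Then $k=\delta^\psi$, $F_t=e^{-\delta^\psi t}$, and $M$ is a multiple of $\widetilde H$. By \eqref{id1}, $\xi_t\varphi_t$ is a multiple of $e^{-\delta^\psi t}\widetilde H_t$. By \eqref{phi}, $r+\|\eta\|^2/(2\gamma)$ is then a deterministic constant. This is impossible, because $r_t$ is a nondegenerate Gaussian variable for $t>0$ and so is unbounded above.
\end{proof}

\begin{remark}
In \cite{KK} the class of strategies and the value process are defined through an auxiliary BSDE. The proof treats the initial value of that BSDE as the same for all strategies, although its generator contains the wealth. The discrepancy is already visible when $\gamma\psi=1$. The classical first-order condition, like \eqref{candidate}, makes $c_t^*$ proportional to $(e^{\delta t}\xi_t)^{-1/\gamma}$. This contains the factor $\exp(\frac1\gamma\int_0^tr_s\dd s)$, which is absent from $\varphi$.
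\end{remark}

The second simplification replaces $K$ by $\widehat K$. Define the indifference price $\Pi(x)$ by $\mathcal P(x)=d_\circ(x-\Pi(x))$. An investor with no liability and capital $x-\Pi(x)$ then has value $\mathcal V(x)$.

\begin{prop}
Assume \eqref{WP}, and suppose that $K$ is not observable. Then $\Pi$ is convex and nonincreasing on $(\overline x,\infty)$. It satisfies $\widehat x<\Pi(x)\le\overline x$, and $\Pi(x)\to\widehat x$ as $x\to\infty$.
\end{prop}
\begin{proof}
By \eqref{support}, $\mathcal P$ has a supporting line from above at every $x>\overline x$, so it is concave. By \eqref{sandwich}, $\widehat x\le\Pi\le\overline x$. Thus $\Pi$ is convex and bounded, hence nonincreasing.

The last inequality in \eqref{means} is strict where $\nu$ is not a point mass. So $(c^*,\pi^*,\CE(X_T^*))$ is admissible for $\widehat K$ and disposes of wealth with positive probability. By uniqueness it is not optimal for $\widehat K$, and so $\Pi(x)>\widehat x$.

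Let $(c^\circ,c_T^\circ)$ be optimal for unit capital and no liability. For $a>0$, take the consumption rate $ac^\circ$, the terminal wealth $X_T:=\inf\{z>\overline K:\CE(z)\ge ac_T^\circ\}$ and the bequest $ac_T^\circ(X_T-K)/\CE(X_T)$. This plan has $Y_0^{1/(1-\gamma)}=ad_\circ$. It costs $a+e_a$, where $e_a:=\E[\xi_T(X_T-ac_T^\circ)]$. Hence $\Pi(a+e_a)\le e_a$. By \eqref{means}, $\widehat K\le X_T-ac_T^\circ\le\overline K$. Dominated convergence gives
\[
\int\Big(1+\frac{\overline K-y}{s}\Big)^{1-\gamma}\nu(\dd y)=1+(1-\gamma)\frac{\Delta+o(1)}{s}\qquad\text{as }s\to\infty,
\]
so $z-\CE(z)\to\widehat K$ as $z\to\infty$. Therefore $e_a\to\widehat x$ as $a\to\infty$.
\end{proof}

For example, let $K=\mathbf 1_{\{R_T>0\}}$ and $v_T>0$. Then $\overline K=1$ and $0<\widehat K<1$. For $\widehat x<x<\E[\xi_T]$ the filtered problem has an optimal strategy, while the true problem has no solvent strategy.

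\appendix
\section{Proof of Proposition \ref{moments}}\label{appA}
We use two standard facts. First, $\sup_t|r_t|$ has exponential moments of all orders. Second, the stochastic exponential of the Brownian integral of a continuous Gaussian process is a martingale, by Novikov's criterion on short intervals \cite[Cor.~3.5.14]{KS}.

\emph{The case $\gamma>1$.} Here $0<p<1$. Since $\sup_tH_t\in L^a$ for all $a<1$, part $(i)$ follows from H\"older's inequality. We have $(\rho_{rS},\bar\rho)\eta_t=\phi_B$, so $r$ is again an Ornstein--Uhlenbeck process under $H_T\cdot\PP$. Under this measure and given $\mathcal G_t$, the variable $\int_t^sr_u\dd u$ is Gaussian, with mean and variance bounded in absolute value by $C(s-t)\Upsilon_t$. Jensen's inequality gives $\E_t[(\xi_s/\xi_t)^p]\le\E_t[\xi_s/\xi_t]^p\le e^{C(s-t)\Upsilon_t}$.

\emph{The case $\gamma<1$.} Here $p<0$. For $a>0$, It\^o's formula shows that the relative drift of $t\mapsto\xi_t^pe^{a(s-t)\Upsilon_t}$ is at most
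\[
\Upsilon_t\big(-a+C_1(1+a(s-t)+a^2(s-t)^2)\big),
\]
with $C_1$ independent of $a$ and $s$. Take $a=3C_1$ and $\tau_0=T\wedge a^{-1}$. The process is then a positive local supermartingale for $s-t\le\tau_0$, which proves $(iii)$.

Let $\widetilde\PP$ have density $\mathcal E(-p\int\eta^\top\dd I)_T$. Under $\widetilde\PP$, the process $\widetilde I:=I+p\int\eta\,\dd t$ is a Brownian motion and $(r,m)$ solves a linear equation. The centred process $\widetilde m:=m-\widetilde\E m$ satisfies
\[
\dd\widetilde m_t=-\widetilde\kappa_t\widetilde m_t\dd t+\Gamma_t^\top\dd\widetilde I_t,\qquad\widetilde m_0=0,\qquad\widetilde\kappa_t:=\kappa_R+p\,\bb^\top\Gamma_t .
\]
Put $\varpi:=p(p-1)\|\bb\|^2>0$. There are a constant $C_T>0$ and a Wiener integral $\mathcal L$ of $\widetilde I$ such that
\begin{equation}\label{gauss}
\E[\xi_T^p]=\widetilde\E\exp\int_0^T\Big(\frac{p(p-1)}2\|\eta_t\|^2-pr_t\Big)\dd t
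=C_T\,\widetilde\E\exp\Big(\mathcal L+\frac\varpi2\int_0^T\widetilde m_t^2\dd t\Big).
\end{equation}

We compute $D(\tau):=\widetilde\E\exp(\frac\varpi2\int_0^\tau\widetilde m_t^2\dd t)$ for $\tau\le T$ with $\tau<T^*$. Let $Q$ solve $Q'=\chi(Q)$ with $Q(0)=0$. Since $\chi(0)>0$, $Q$ is increasing. The condition $\tau<T^*$ says exactly that $Q$ exists on $[0,\tau]$ and $v_0Q(\tau)<1$. Write $Q_t:=Q(\tau-t)$ and $y_t:=1-v_tQ_t$. By \eqref{filter},
\[
\dot y_t=-\sigma_R^2Q_ty_t+\|\Gamma_t\|^2Q_t-pv_t\|\bb+Q_t\bs\|^2\ge-\sigma_R^2Q_ty_t .
\]
As $y_0>0$, we get $y>0$ on $[0,\tau]$. The function $\widetilde Q_t:=Q_t/y_t$ satisfies $\bb+\widetilde Q_t\Gamma_t=(\bb+Q_t\bs)/y_t$, and therefore
\[
\frac{\dd\widetilde Q_t}{\dd t}=\frac{\dot Q_t+\dot v_tQ_t^2}{y_t^2}=2\kappa_R\widetilde Q_t-\|\Gamma_t\|^2\widetilde Q_t^2+p\|\bb+\widetilde Q_t\Gamma_t\|^2 .
\]
Hence $A:=(1-p)\widetilde Q\ge0$ solves
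\begin{equation}\label{riccati}
\dot A_t=2\widetilde\kappa_tA_t-\|\Gamma_t\|^2A_t^2-\varpi,\qquad A_\tau=0 .
\end{equation}
By It\^o's formula, $\exp\big(\frac12A_t\widetilde m_t^2+\frac12\int_0^t(\varpi\widetilde m^2-\|\Gamma\|^2A)\dd s\big)$ equals the martingale $\mathcal E(\int A\widetilde m\,\Gamma^\top\dd\widetilde I)_t$. Thus
\[
D(\tau)=\exp\Big(\frac12\int_0^\tau\|\Gamma_t\|^2A_t\dd t\Big)<\infty .
\]

Let $T<T^*$. By the Karhunen--Lo\`eve expansion, $D(T)<\infty$ means that $\varpi$ times the largest covariance eigenvalue of $\widetilde m$ is less than one. This remains true for slightly larger $\varpi$, so \eqref{gauss} is finite by H\"older's inequality. The condition $T<T^*$ is open in $p$, because $Q$ depends continuously on $p$. Hence $\xi_T^p$, and then $H_T^p$, has a moment of order above one. Since $H_t^p\le\E_t[H_T^p]$, the inequalities of Doob and H\"older give $(i)$.

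Let $T\ge T^*$. The symmetry $\widetilde I\mapsto-\widetilde I$ allows us to replace $e^{\mathcal L}$ by $\cosh\mathcal L\ge1$ in \eqref{gauss}. So $\E[\xi_T^p]\ge C_TD(\tau)$ for all $\tau<T^*$. By \eqref{riccati}, $-\dot A\le(C+\|\Gamma\|^2A)(1+A)$ with $C$ independent of $\tau$. Hence $\log(1+A_0)\le CT+2\log D(\tau)$. As $\tau\uparrow T^*$ we have $Q(\tau)\uparrow1/v_0$, so $A_0\to\infty$. This proves $(ii)$.\qed

\section{Proof of Proposition \ref{existence}}\label{appB}
We show that \eqref{FBSDE} is the first-order condition for dividing one unit over time. Let $\mu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. Let $\mathcal Q$ be the set of progressive $q\ge0$ with $\int q\,\dd\mu=1$ a.s. For $z>0$ define
\[
g(t,z):=\alpha_t^\vartheta z^{-\vartheta}\quad(t<T),\qquad g(T,z):=g_w(z).
\]
By Lemma \ref{terminal}, the increments of $\log b$ lie between $0$ and $-1/\gamma$ times those of $\log\lambda$. With \eqref{exponents}, this shows that for all $t\le T$ and $z,z'>0$,
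\begin{equation}\label{slope}
g(t,z')/g(t,z)\quad\text{lies between}\quad(z'/z)^{-\theta}\quad\text{and}\quad(z'/z)^{-\vartheta}.
\end{equation}
Note that $\theta$ and $\vartheta$ have the same sign. If $\theta<0$ we put $g(t,0):=0$. Moreover,
\begin{equation}\label{gbound}
\alpha_t^\vartheta=(\delta e^{-\delta t})^{\theta/\gamma}\xi_t^p,\qquad g(T,1)\le C(\xi_T^p+\xi_T\Delta).
\end{equation}
The inequality follows from \eqref{bbounds}. For $\gamma<1$ one also uses $\Delta^{1-\gamma}=(\xi_T\Delta)^{1-\gamma}(\xi_T^p)^\gamma$ and Young's inequality.

The allocation problem is
\begin{equation}\label{allocation}
\max_{q\in\mathcal Q}\ \mathcal J(q):=\E\int G(t,q_t)\mu(\dd t),\qquad
G(t,z):=\begin{cases}\ \ \int_1^zg(t,s)\dd s,&\theta>0,\\[2pt]-\int_0^zg(t,s)\dd s,&\theta<0.\end{cases}
\end{equation}
In both cases $G(t,\cdot)$ is strictly concave. When $\theta<0$ we write $n:=|\vartheta|$ and $\bar n:=\max(|\theta|,n)$. Then \eqref{slope} gives
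\begin{equation}\label{Gg}
|G(t,z)|\le zg(t,z)\le(1+\bar n)|G(t,z)| .
\end{equation}

\emph{Step 1: existence of a maximiser.} Every sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge almost everywhere in $[0,\infty]$ \cite[Lemma A1.1]{DS}. Since $\mathcal J$ is concave, we may thus assume that a maximising sequence $q^j$ converges $\PP\otimes\mu$-a.e.\ to a progressive $q$.

Let $\theta>0$. Then \eqref{WP} implies $T<T^*$. So $\Lambda:=\sup_tg(t,1)$ is integrable, by \eqref{gbound} and Proposition \ref{moments}$(i)$. The constant plan $q^0:=1/(1+T)$ has finite $\mathcal J(q^0)$. Fix $0<a<\min(1,\theta,\vartheta)$. By \eqref{slope}, $G(t,z)\le\Lambda z^{1-a}/(1-a)$. For every measurable set $E\subset\Omega\times[0,T]$ and every $q'\in\mathcal Q$, H\"older's inequality gives
\[
\int_E\Lambda\,(q')^{1-a}\,\dd(\PP\otimes\mu)\le\Big(\int_E\Lambda\,\dd(\PP\otimes\mu)\Big)^a\,\E[\Lambda]^{1-a}.
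\]
So $\mathcal J$ is well defined and bounded above, and the functions $G(\cdot,q^j)^+$ are uniformly integrable. By Fatou's lemma, $\mathcal J(q)\ge\sup_{\mathcal Q}\mathcal J$ and $\int q\,\dd\mu\le1$. Since $G$ is increasing, adding any deficit to $q_T$ gives a maximiser.

Let $\theta<0$. Then $\mathcal J\le0$, and $\mathcal J(\tau_0^{-1}\mathbf 1_{[0,\tau_0)})$ is finite by Proposition \ref{moments}$(iii)$. Put $\varsigma:=1\wedge\min_t\alpha_t^\vartheta>0$. The sequence $q^j$ is bounded in $L^{1+n}(\varsigma\,\dd\PP\otimes\dd\mu)$, since $\mathcal J(q^j)$ is bounded and $q_T^j\le1$. It therefore converges in $L^1$ of this measure, so $q\in\mathcal Q$. By Fatou's lemma, $q$ is a maximiser.

In both cases the maximiser is unique, by strict concavity. Put $F_t:=1-\int_0^tq_s\dd s$, so that $F_T=q_T$.

\emph{Step 2: integrability.} We claim that $\E\int q_tg(t,q_t)\mu(\dd t)<\infty$. For $\theta<0$ this follows from \eqref{Gg}.

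Let $\theta>0$. As $\eps$ decreases from $1$ to $0$, the quotient $\eps^{-1}\big(G(t,q_t+\eps(q^0-q_t))-G(t,q_t)\big)$ increases from an integrable function to $g(t,q_t)(q^0-q_t)$. This limit is $+\infty$ where $q_t=0$. By optimality, the integrals of the quotients are nonpositive. So the limit is integrable, and $q>0$ holds $\PP\otimes\mu$-a.e. In particular $F_T>0$. The claim follows because $q\le q^0-q$ on $\{q\le q^0/2\}$, and $g(t,q_t)\le C\Lambda$ elsewhere.

We may therefore define the continuous process
\[
N_t:=\E_t\int_{[t,T]}q_sg(s,q_s)\mu(\dd s)\ge0,
\]
which is of class (D).

\emph{Step 3: the first-order condition.} We show that
\begin{equation}\label{FOC}
g(t,q_t)F_t=N_t\qquad\dd\PP\otimes\dd t\text{-a.e.}
\end{equation}
For a progressive $y$ with $|y|\le1$ and $y_T=0$, put $q_t^\eps:=(q_t+\eps y_tF_t)\exp(-\eps\int_0^ty_s\dd s)$. The amount remaining at time $t$ under this plan is $F_t\exp(-\eps\int_0^ty_s\dd s)$. So $q^\eps\in\mathcal Q$ whenever $q^\eps\ge0$.

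If $|y|\le q\wedge1$, then $|q^\eps-q|\le C|\eps|q$. By \eqref{slope} and Step 2, we may differentiate $\mathcal J(q^\eps)$ under the integral at $\eps=0$. Fubini's theorem gives
\[
0=\E\int g(t,q_t)\Big(y_tF_t-q_t\int_0^ty_s\dd s\Big)\mu(\dd t)=\E\int_0^Ty_t\big(g(t,q_t)F_t-N_t\big)\dd t .
\]
This proves \eqref{FOC} on $\{q>0\}$, which is enough if $\theta>0$.

If $\theta<0$, take also $y_t=\mathbf 1_{\{t<T,\ q_t=0,\ \alpha_t^\vartheta\le j\}}$ and $\eps>0$. Where $y=1$ we have $|G(t,q_t^\eps)|\le j\eps^{1+n}$. So the right derivative of $\mathcal J(q^\eps)$ at zero is $\E\int_0^Ty_tN_t\dd t$, and it must be nonpositive. As $j$ is arbitrary, $N=0$ a.e.\ on $\{q=0\}$. This proves \eqref{FOC}.

\emph{Step 4: $F_T>0$ when $\theta<0$.} Fix $t<T$. A plan can be changed after time $t$ on any event in $\mathcal G_t$. Hence $q$ minimises $\E_t\int_{[t,T]}|G(s,q'_s)|\mu(\dd s)$ among the plans $q'$ that agree with $q$ before $t$. We compare with two such plans. The first spends $F_t$ uniformly on $[t,t+\tau)$, where $\tau\in(0,T-t]$ is $\mathcal G_t$-measurable. The second keeps $F_t$ until $T$. By \eqref{Gg},
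\begin{align}
N_t&\le\frac{1+\bar n}{1+n}\Big(\frac{F_t}{\tau}\Big)^{1+n}\E_t\int_t^{t+\tau}\alpha_s^\vartheta\dd s,\label{spend}\\
N_t&\le(1+\bar n)F_t\,\E_t[g(T,F_t)].\label{wait}
\end{align}
By \eqref{FOC}, $N_t=\alpha_t^\vartheta q_t^nF_t$ a.e. Also $q=0$ a.e.\ on $\{F=0\}$. For $\tau\le\tau_0$, inequality \eqref{spend} and Proposition \ref{moments}$(iii)$ therefore give
\begin{equation}\label{rate}
q_t\le\Big(\frac{1+\bar n}{1+n}\Big)^{1/n}\frac{e^{C\tau\Upsilon_t}}{\tau}F_t\qquad\text{a.e.}
\end{equation}
There are two cases with $\theta<0$.

Suppose $\gamma,\psi>1$. If $1/\Upsilon_t\le T-t$, then \eqref{rate} with $\tau=1/\Upsilon_t$ gives $q_t\le C\Upsilon_tF_t$. Otherwise $(T-t)\Upsilon_t<1$. By \eqref{bbounds}, $g(T,z)\le C\xi_T^pz^n$. So in this case \eqref{wait} and Proposition \ref{moments}$(iii)$ give $q_t\le CF_t$. Altogether,
\begin{equation}\label{linear}
q_t\le C(1+|r_t|)F_t\quad\text{a.e.},\qquad F_T\ge\exp\Big(-C\int_0^T(1+|r_t|)\dd t\Big)>0 .
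\end{equation}

Suppose $\gamma,\psi<1$. Then $|\theta|=\gamma\psi n<n=\bar n$, so the leading constant in \eqref{rate} is exactly one. Take $\tau=\tau_0\wedge(T-t)$. Since $\Upsilon$ has bounded paths, $q_t\le\big(\frac1{T-t}+C(\omega)\big)F_t$ a.e. Integration gives
\begin{equation}\label{lower}
F_t\ge C(\omega)^{-1}(T-t)\qquad\text{for }t<T .
\end{equation}
On the other hand, \eqref{wait} and \eqref{slope} give
\begin{equation}\label{upper}
N_t/F_t\le(1+n)F_t^{|\theta|}\,\E_t[g(T,1)] .
\end{equation}
By \eqref{gbound} and Proposition \ref{moments}$(iii)$, $\E_{T-\tau_0}[g(T,1)]<\infty$ a.s. On each event where this variable is at most $j$, the process $\E_t[g(T,1)]$ is a continuous martingale on $[T-\tau_0,T]$. So it has bounded paths there. By \eqref{upper} and \eqref{FOC}, $q_t\le C(\omega)F_t^{\gamma\psi}$ for a.e.\ $t\ge T-\tau_0$. On $\{F_T=0\}$ this yields $F_t=\int_t^Tq_s\dd s=o(T-t)$, which contradicts \eqref{lower}. Hence $F_T>0$ a.s.

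\emph{Step 5: the FBSDE.} In all cases $F\ge F_T>0$. The process $N$ is a continuous supermartingale with $N_T>0$, so it is strictly positive. Put $M:=N/F$. Then $M_T=g_w(F_T)$, and \eqref{FOC} says that $q=\alpha M^{-1/\vartheta}$ a.e. Since $N+\int_0^\cdot qM\dd t$ is a martingale and $\dd M=(\dd N+qM\dd t)/F$, the process $M$ is a positive local martingale. This proves \eqref{FBSDE} and $(i)$.

\emph{Step 6: class (D) properties.} For $a\ge1$ we have $MF^a\le N$. For $0<a<1$ we have $MF^a=N^aM^{1-a}$. Hence, for every stopping time $\tau$ and event $E$,
\[
\E[\mathbf 1_EM_\tau F_\tau^a]\le\E[\mathbf 1_EN_\tau]^aM_0^{1-a}.
\]
Since $N$ is of class (D), this proves $(ii)$.

Let $\gamma,\psi>1$. By \eqref{linear}, $M_t=\alpha_t^\vartheta q_t^n\le C\xi_t^p(1+|r_t|)^n$ a.e., and the bound on $M_t$ extends to all $t$ by continuity. Hence
\[
M_t\le M_tF_t^\theta\le Ce^{C\sup_s|r_s|}\sup_s\xi_s^p .
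\]
The right side is integrable by Proposition \ref{moments}$(i)$. This gives $(iii)$ in this case.

Let $\gamma,\psi<1$. Take a grid $t_i=i\tau$ of $[0,T]$ with $\tau\le\tau_0/2$. By \eqref{spend} and \eqref{upper}, $M_t\le\E_t[\Xi_i]$ on $[t_i,t_{i+1}]$. Here $\Xi_i:=(1+n)g(T,1)$ for the last interval, and $\Xi_i:=\tau^{-1-n}\int_{t_i}^{t_{i+2}}\alpha_s^\vartheta\dd s$ for the others. By Proposition \ref{moments}$(iii)$, $\E_{t_i}[\Xi_i]<\infty$ a.s. On each event $\{\E_{t_i}[\Xi_i]\le j\}$, the local martingale $M$ is therefore of class (D) on $[t_i,t_{i+1}]$. Hence $\E_{t_i}[M_{t_{i+1}}]=M_{t_i}$ for all $i$, so $\E[M_T]=M_0$ and $M$ is a martingale. Finally, if $T<T^*$, then $g(T,1)$ is integrable, and \eqref{upper} gives $M_tF_t^\theta\le(1+n)\E_t[g(T,1)]$. So $MF^\theta$ is of class (D).\qed

\end{document}
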